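\documentclass[10pt, leqno]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{On spurious vectors in random spans and the sharpness of Schl\"afli's bound for threshold functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\refname{\centering \sc References}

\maketitle

\begin{abstract}
A necessary and sufficient condition is given for Schl\"afli's bound on the number of threshold functions to be asymptotically attained. Let $X\subset\R^{n+1}$ be a spanning set of $N$ pairwise non-proportional vectors, where $n\to\infty$ and $N/n^2\to\infty$, and fix $0<\delta\le1$. Then $X$ carries
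$$(2+o(1))\binom{N-1}{n}$$
threshold functions if and only if two conditions hold. First, $n+1$ random vectors of $X$ are linearly independent with probability tending to $1$. Second, $\sum 1/s(z)\to0$ in probability, the sum being over the further vectors $z\in X$ that are combinations of $s(z)\le\delta n$ out of $n$ random vectors. The proof rests on an inequality of Sylvester--Gallai type for a random basis of an arbitrary real configuration.

We deduce the asymptotic number of threshold functions on any product $A_1\times\cdots\times A_n$ of finite sets of reals with $|A_j|\ge2$, uniformly in the sets as $n\to\infty$. We also deduce the asymptotic number of $k$-uniform threshold hypergraphs on $d$ vertices for $(1+\epsilon)\ln d\le k\le d/2$.
\end{abstract}

\section{Introduction.}

In the associative memory of I.~Kanter and H.~Sompolinsky \cite{KaSo}, every $\{\pm1\}$-vector in the span of the stored patterns is a ground state. A.~M.~Odlyzko \cite{Odl} proved that the span of $p\le n-10n/\ln n$ random patterns from $\{\pm1\}^n$ is unlikely to contain any such vector other than the patterns and their negatives. Yu.~A.~Zuev \cite{Zue} derived from this the logarithmic asymptotics of the number $P(2,n)$ of Boolean threshold functions. J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS} extended the range to $p\le n-C$.

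A.~A.~Irmatov \cite{Ir2} considered $p\le n-1$, using a formula for the M\"obius function in terms of combinatorial flags. That formula is our starting point.\footnote{We reprove the formula and use no other result of \cite{Ir1} or \cite{Ir2}. Theorem 2.4 of \cite{Ir2} cannot hold as stated: it bounds by $n^22^{1-n}$ the probability of an event to which combinations of three vectors already give probability of order $n^3(3/4)^n$.} The strongest result known to us for the cube is the following.

\begin{theorem}\label{thmX}
{\rm (X.~Xie \cite{Xie})} With probability $1-O(n^{-99})$, the span of $p\le n-1$ independent uniform vectors $v_i\in\{\pm1\}^n$ meets $\{\pm1\}^n$ only in $\pm v_1,\ldots,\pm v_p$. Consequently $P(2,n)=2\binom{2^n-1}{n}(1+O(n^{-99}))$.
\end{theorem}

The proof is arithmetic: a long linear relation forces a large common divisor of minors. Less is known for other sets of inputs. Logarithmic asymptotics were found in \cite{IrK} for $K$-valued logic, and in \cite{BaVe} and \cite{Ant} for polynomial threshold functions. The related singularity problem was solved in \cite{HSW} for matrices with entries uniform on a fixed finite set.

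In this paper we ask which sets of inputs have asymptotically as many threshold functions as a set in general position. Throughout, $X\subset\R^{n+1}$ is a spanning set of $N$ nonzero, pairwise non-proportional vectors, and $T(X)$ is the number of functions $X\to\{\pm1\}$ of the form $x\mapsto{\rm sgn}\langle a,x\rangle$. Affine threshold functions on $S\subset\R^n$ correspond to $X=\{1\}\times S$. The bound of L.~Schl\"afli (see T.~Cover \cite{Cov}) is
\begin{equation}\label{eqSch}
T(X)\le2\sum_{j=0}^n\binom{N-1}{j},
\end{equation}
with equality in general position. If $N/n^2\to\infty$, the right side is asymptotic to $2\binom{N-1}{n}$ and to $2N^n/n!$.

Let $v_1,\ldots,v_{n+1}$ be independent uniform elements of $X$. We call the elements of
$$Z_p=\bigl(X\cap\spn(v_1,\ldots,v_p)\bigr)\setminus\{v_1,\ldots,v_p\}$$
{\it spurious vectors}. If $v_1,\ldots,v_p$ are linearly independent, the {\it length} $s(z)\ge2$ of $z\in Z_p$ is the number of nonzero coefficients in its expansion. Put
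$$\Lambda_\delta=\sum_{z\in Z_n,\ s(z)\le\delta n}\frac1{s(z)},$$
with $\Lambda_\delta=0$ if $v_1,\ldots,v_n$ are linearly dependent.

\begin{theorem}\label{thmMain}
{\bf (Main theorem)} Fix $0<\delta\le1$, and let $X=X_n$ be a sequence of sets as above with $n\to\infty$ and $N/n^2\to\infty$. Then
\begin{equation}\label{eqMain}
T(X)\sim2\binom{N-1}{n}
\end{equation}
if and only if both of the following conditions hold:

{\rm (A)} $v_1,\ldots,v_{n+1}$ are linearly independent with probability tending to $1$;

{\rm (B)} $\Lambda_\delta\to0$ in probability.
\end{theorem}

No rate is required in (A), and $\delta$ may be arbitrarily small. So the relations involving nearly all of the $v_i$, which are the main difficulty in \cite{KKS} and \cite{Xie}, never have to be examined. For the cube, (A) is Koml\'os's theorem \cite{Kom} and (B) is the elementary part of \cite{Odl}. The long relations are controlled by the next inequality, which needs no further hypothesis on $X$.

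\begin{theorem}\label{thmSG}
Let $(v_1,\ldots,v_{n+1})$ be chosen uniformly among the ordered bases of $\R^{n+1}$ contained in $X$. Then for $2\le p\le n$
\begin{equation}\label{eqSG}
\EE\left[\frac1{|Z_p|+2}\sum_{z\in Z_p}s(z)\bigl(s(z)-1\bigr)\right]\le\frac{8p(p-1)}{n-p+2}.
\end{equation}
\end{theorem}

We give two applications. The first covers inputs of $K$-valued logic, with $K$ growing at any speed and with arbitrary real levels.

\begin{theorem}\label{thmProd}
Let $S=A_1\times\cdots\times A_n$, where the $A_j\subset\R$ are finite and $|A_j|\ge2$. The following statements hold as $n\to\infty$, uniformly in $A_1,\ldots,A_n$.

{\rm (i)} The number of affine threshold functions $S\to\{\pm1\}$ is $(2+o(1))\binom{|S|-1}{n}$.

{\rm (ii)} With probability $1-o(1)$, the affine hull of $p\le n-1$ independent uniform points of $S$ contains no other point of $S$.

{\rm (iii)} For every $\epsilon>0$ there is $R=R(\epsilon)$ such that, with probability at least $1-\epsilon-o(1)$, the affine hull of $n$ such points contains at most $R$ other points of $S$.
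\end{theorem}

The dimension has to grow: for the $K\times K$ grid, the ratio of the two sides of (\ref{eqSch}) tends to $6/\pi^2$ as $K\to\infty$ \cite{KLB}.

The second application concerns patterns of fixed weight. A family of $k$-subsets of $\{1,\ldots,d\}$ is a {\it threshold hypergraph} if it consists of all $k$-sets $E$ with $\sum_{i\in E}a_i>\theta$, for some real $a_i$ and $\theta$ (see \cite{KlRe}). Let $H(d,k)$ be the number of these families.

\begin{theorem}\label{thmSlice}
Fix $\epsilon>0$, let $d\to\infty$, and put $N=\binom dk$. Then
$$\frac{H(d,k)}{2\binom{N-1}{d-1}}\longrightarrow
\begin{cases}1&\mbox{if }(1+\epsilon)\ln d\le k\le d/2,\\0&\mbox{if }3\le k\le(1-\epsilon)\ln d.\end{cases}$$
In the first range, if $d-p\to\infty$, then with probability $1-o(1)$ the span of $p$ independent uniform $\{0,1\}$-vectors of weight $k$ contains no other such vector.
\end{theorem}

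We claim no rates of convergence, so for the cube itself Theorem \ref{thmX} is more precise. We also do not prove that $R=0$ is possible in Theorem \ref{thmProd}(iii).

Conditions (A) and (B) alone do not make $Z_n$ empty. Take a cyclic subgroup of order $N$, with $N/n^2\to\infty$, on a real elliptic normal curve of degree $n+1$ in ${\bf RP}^n$, embedded so that hyperplane sections sum to zero. Any $n$ distinct points are linearly independent, and $n+1$ are dependent exactly when their sum is zero. Here (A) and (B) hold for $\delta<1$, yet $|Z_n|=1$ with probability $1-o(1)$. The usual count of hyperplanes with no spurious vector therefore misses (\ref{eqMain}). The flag formula charges this vector only a factor $n/(n+1)$.

The proof of Theorem \ref{thmSG} combines the radial isotropic position of F.~Barthe \cite{Bar} and J.~Forster \cite{For} with a correlation bound of J.~Huh, B.~Schr\"oter and B.~Wang \cite{HuSW}. The principle that a well-spread configuration in high dimension has few pairs in collinear triples comes from the fractional Sylvester--Gallai theorems of \cite{BDWY}. Isotropic position is used for a related purpose in \cite{DSW}, and a weighted inequality of this kind is proved in \cite{dBP}. The last few dimensions are handled by a weighted form of the Szemer\'edi--Trotter theorem \cite{SzTr}, in the spirit of J.~Beck \cite{Bec}.

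Below, $C$ and $\gamma$ denote positive absolute constants that may change from line to line.

\section{Combinatorial flags, lengths of spurious vectors, and $T(X)$.}

Let $I$ be the event that $v_1,\ldots,v_n$ are linearly independent, and put
$$W={\bf 1}_I\prod_{l=1}^n\frac{l}{l+|Z_l|}.$$

\begin{lemma}\label{lmFlag}
If $N\ge2n$, then
$$T(X)=\frac{2N^n}{n!}\left(\EE W+O(n^2/N^2)\right).$$
\end{lemma}

\proof Let $\mu(F)$ be the M\"obius function of the geometric lattice of subspaces $F$ spanned by subsets of $X$, and let $w_j=\sum_{\dim F=j}|\mu(F)|$. We use three standard facts (see \cite{Sta}). They are Zaslavsky's formula $T(X)=\sum_jw_j$, the identity $\sum_j(-1)^jw_j=0$, and Weisner's identity
$$|\mu(F)|=\sum_{G\lessdot F,\ x\notin G}|\mu(G)|\qquad(x\in X\cap F).$$
Summing the last identity over $x$ gives
$$|X\cap F|\,|\mu(F)|=\sum_{G\lessdot F}|X\cap(F\setminus G)|\,|\mu(G)|.$$
By induction on the dimension,
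\begin{equation}\label{eqFlag}
w_j=\sum_{(x_1,\ldots,x_j)}\ \prod_{l=1}^j\frac1{|X\cap\spn(x_1,\ldots,x_l)|},
\end{equation}
the sum being over linearly independent ordered collections from $X$. This is the flag formula of \cite{Ir1}, \cite{Ir2} in the form we need.

It gives $w_n=(N^n/n!)\,\EE W$ and $w_{n-j}\le(N^n/n!)(n/N)^j$. The first two facts give $T(X)=2(w_n+w_{n-2}+\cdots)$, and the lemma follows.
\QED

\begin{theorem}\label{thmOne}
Suppose that $N/n^2\to\infty$. Then (\ref{eqMain}) holds if and only if {\rm (A)} holds and $\Lambda_1\to0$ in probability.
\end{theorem}

\proof Since $0\le W\le1$, Lemma \ref{lmFlag} shows that (\ref{eqMain}) is equivalent to $W\to1$ in probability. Put $Y=\sum_{l\le n}|Z_l|/l$. On $I$ we have $e^{-Y}\le W\le(1+Y)^{-1}$. So (\ref{eqMain}) holds exactly when $\PP(I)\to1$ and $Y\to0$ in probability.

Condition on $I$ and on the unordered set $\{v_1,\ldots,v_n\}$. Its ordering is uniform. For $z\in Z_n$ of length $s$, let $\tau_z$ be the largest index occurring in its expansion. Then $\PP(\tau_z\le l)=\binom ls/\binom ns$, whence
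\begin{equation}\label{eqTau}
\sum_{l\le j}\frac{\PP(\tau_z\le l)}{l}=\frac{\PP(\tau_z\le j)}{s}.
\end{equation}
Now $Y=\sum_zY_z$ with $Y_z=\sum_{l=\tau_z}^n1/l$. By (\ref{eqTau}),
$$\EE Y_z=\frac1s,\qquad \EE Y_z^2\le2\sum_{j\le n}\frac1j\sum_{l\le j}\frac{\PP(\tau_z\le l)}l=\frac2{s^2}.$$
Thus, conditionally, $\EE Y=\Lambda_1$ and, by Minkowski's inequality, $\EE Y^2\le2\Lambda_1^2$. The Paley--Zygmund inequality gives $\PP(Y\ge\Lambda_1/2)\ge1/8$. Together with Markov's inequality, this shows that when $\PP(I)\to1$, we have $Y\to0$ in probability if and only if $\Lambda_1\to0$ in probability.

Finally, (A) implies $\PP(I)\to1$. Conversely, suppose that $\PP(I)\to1$ and $Y\to0$ in probability. Then $|Z_n|\le n$ with probability $1-o(1)$. So $v_{n+1}\in\spn(v_1,\ldots,v_n)$ with probability at most $2n/N+o(1)$, and (A) holds.
\QED

\section{Proof of the Main Theorem.}

As $\Lambda_\delta\le\Lambda_1$, the necessity of (A) and (B) follows from Theorem \ref{thmOne}. For sufficiency we bound $|Z_p|$ in terms of the number of short spurious vectors. With $c$ a large constant, the argument has two cases:
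\begin{align*}
&Case\ 1.\quad p\le n-c;\\
&Case\ 2.\quad n-c<p\le n.
\end{align*}

Both use the following projection. Given a subspace $V$, map $X\setminus V$ to the projective space of $\R^{n+1}/V$. Give each image point $P$ the weight $a(P)$ equal to the number of its preimages divided by $N$. We call this weighted set the {\it projection of $X$ from $V$}. The weight $a(L)$ of a line $L$ is the total weight of its points.

\subsection{Case 1: $p\le n-c$.}

In this range we use Theorem \ref{thmSG}, which we now prove. We begin with a version of the Barthe--Forster lemma.

\begin{lemma}\label{lmIso}
Consider a finite family of nonzero vectors spanning $\R^h$, with repetitions allowed. Let $B$ be a uniformly random basis from the family, and let $b_x=\PP(x\in B)$. For every $\epsilon>0$ there is an invertible linear map $G$ such that the unit vectors $u_x=Gx/|Gx|$ satisfy
$$\sum_{x,y}b_xb_y\langle u_x,u_y\rangle^2\le h+\epsilon.$$
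\end{lemma}

\proof For a real vector $t=(t_x)$ put $Q=\sum_xe^{t_x}xx^T$ and $f(t)=\ln\det Q-\sum_xb_xt_x$. By the Cauchy--Binet formula,
$$\det Q=\sum_B\det(B)^2\exp\Bigl(\sum_{x\in B}t_x\Bigr).$$
So $f$ is bounded below, by Jensen's inequality. Hence $|\nabla f|$ takes arbitrarily small values.

We have $\partial f/\partial t_x=b_x'-b_x$, where $b_x'=e^{t_x}|Q^{-1/2}x|^2$. With $G=Q^{-1/2}$, the matrix $\sum_xb_x'u_xu_x^T$ is the identity. The trace of its square is $\sum b_x'b_y'\langle u_x,u_y\rangle^2=h$. It remains to choose $t$ with $b'$ close enough to $b$.
\QED

We also use the following consequence of the main inequality of \cite{HuSW}. For a uniformly random basis $B$ of any matroid and any two distinct elements $x,y$,
\begin{equation}\label{eqCorr}
\PP(x,y\in B)\le2\,\PP(x\in B)\,\PP(y\in B).
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thmSG}.} Condition on $v_1,\ldots,v_{p-2}$. Let $V$ be their span, and let $h=n+3-p$ be the dimension of $\R^{n+1}/V$. Then $(v_{p-1},\ldots,v_{n+1})$ is a uniform ordered basis from the family of images of $X\setminus V$ in this quotient. Apply Lemma \ref{lmIso} to the family, and write $g(x,y)=\langle u_x,u_y\rangle^2$. By (\ref{eqCorr}),
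$$\pi(x,y):=\PP(v_{p-1}=x,\ v_p=y)\le\frac{2b_xb_y}{h(h-1)},$$
and so
\begin{equation}\label{eqG}
\EE\,g(v_{p-1},v_p)\le\frac{2(h+\epsilon)}{h(h-1)}.
\end{equation}

Let $L$ be a line spanned by the projection of $X$ from $V$, and let $X_L$ be the set of elements of $X\setminus V$ mapped into $L$. Call an ordered pair or triple from $X_L$ {\it proper} if its members have distinct images. For a proper pair, let $\nu(x,y)$ be the number of $z$ that complete it to a proper triple.

The Gram matrix of three unit vectors in a plane has trace $3$ and rank at most $2$. The sum of the squares of its entries is therefore at least $9/2$. Thus every proper triple satisfies
$$g(x,y)+g(y,z)+g(x,z)\ge\frac34.$$
Summing over the proper triples of $X_L$, we get
\begin{equation}\label{eqLine}
\sum_{(x,y)}\nu(x,y)\le4\sum_{(x,y)}\nu(x,y)g(x,y)\le4|X_L|\sum_{(x,y)}g(x,y),
\end{equation}
where the sums run over the proper pairs of $X_L$.

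The number of completions of a proper pair to a basis depends only on $L$. So $\pi(x,y)$ has a common value $\pi_L$ on these pairs. Multiply (\ref{eqLine}) by $\pi_L/|X_L|$, sum over $L$, use (\ref{eqG}), and let $\epsilon\to0$. With $L$ now the line through $v_{p-1}$ and $v_p$, this gives
$$\EE\,\frac{\nu(v_{p-1},v_p)}{|X_L|}\le\frac8{h-1}.$$

Here $|X_L|\le|Z_p|+2$, and $\nu(v_{p-1},v_p)$ counts the $z\in Z_p$ whose expansion involves both $v_{p-1}$ and $v_p$. Remove the conditioning. By symmetry, the resulting bound holds for each of the $p(p-1)$ ordered pairs of indices. Adding these bounds gives (\ref{eqSG}).
\QED

\subsection{Case 2: $n-c<p\le n$.}

\begin{lemma}\label{lmST}
Consider finitely many points of a real projective space, with positive weights of sum at most $1$. Suppose that every line $PQ$ through two of them has weight at most $\eta$. Then for $0<w\le t$
\begin{equation}\label{eqSTa}
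\sum_{\substack{P\ne Q\\a(PQ)>t}}a(P)a(Q)\le C\sum_Pa(P)\min\left(1,\frac{a(P)}t\right)^{1/2}+C\eta,
\end{equation}
\begin{equation}\label{eqSTb}
\sum_{\substack{P\ne Q,\ a(PQ)>t\\a(P),\,a(Q)\le w}}a(P)a(Q)\le C\left(\frac wt\right)^{1/4}+C\eta.
\end{equation}
\end{lemma}

\proof For a set of $m$ points, let $k(L)$ be the number of them on $L$. By the Szemer\'edi--Trotter theorem and a generic projection to the plane, at most $C(m^2/k^3+m/k)$ lines have $k(L)\ge k\ge2$. For $k_0\ge2$ we have
\begin{equation}\label{eqST}
\sum_{k_0<k(L)\le2\sqrt m}k(L)^2\le\frac{Cm^2}{k_0},\qquad\sum_{k(L)>2\sqrt m}k(L)\le2m.
\end{equation}
The first bound follows by dyadic summation. For the second, note that any $j$ lines cover at least $\sum k(L)-j^2/2$ points. Hence fewer than $\sqrt m$ lines have $k(L)>2\sqrt m$, and the bound follows.

Denote by $\Phi$ the sum on the right of (\ref{eqSTa}). Call $P$ {\it heavy} if $a(P)>2^{-8}t$, and {\it light} otherwise. The heavy points have total weight $\sigma\le16\Phi$, and pairs containing one contribute at most $2\sigma$.

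Let $b(L)$ be the weight of the light points of $L$. A line with $a(L)>t\ge b(L)$ passes through a heavy point $R$. There are at most $2^8\sigma/t$ such points, and $\sum_{L\ni R}b(L)\le1$ for each. So the light pairs on these lines contribute at most $2^8\sigma$.

It remains to bound $\sum b(L)^2$ over the lines with $b(L)>t$. For $i\ge8$, consider the points with weights in $(2^{-i-1}t,2^{-i}t]$. Let $m_i$ be their number, $\beta_i$ their total weight, and $k_i(L)$ the number of them on $L$. The indices with $k_i(L)\le2^{i/2}$ contribute at most $t\sum_{i\ge8}2^{-i/2}<t/2$ to $b(L)$. Hence $b(L)\le2b'(L)+2b''(L)$, where $b'$ is the contribution of the indices with $2^{i/2}<k_i(L)\le2\sqrt{m_i}$, and $b''$ that of the indices with $k_i(L)>2\sqrt{m_i}$.

By (\ref{eqST}), $\sum_Lb''(L)\le4\sum_i\beta_i\le4$, so $\sum_Lb''(L)^2\le4\eta$. By (\ref{eqST}) and the Minkowski and Cauchy--Schwarz inequalities,
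$$\sum_Lb'(L)^2\le C\Bigl(\sum_i\beta_i2^{-i/4}\Bigr)^2\le C\sum_i\beta_i2^{-i/2}\le C\Phi.$$
This proves (\ref{eqSTa}).

For (\ref{eqSTb}), put $t'=\sqrt{wt}$. Now let $b(L)$ be the total weight of those points of $L$ that have weight at most $w$, and let $m(L)\le b(L)^2$ be the sum of $a(P)a(Q)$ over the ordered pairs of distinct such points. Apply (\ref{eqSTa}) to the points of weight at most $w$, with threshold $t'$. It shows that the lines with $b(L)>t'$ contribute at most $C(w/t)^{1/4}+C\eta$. For the other lines,
$$\sum_{b(L)\le t'}a(L)m(L)\le t'\sum_Lm(L)+\sum_{a(R)>w}a(R)\sum_{L\ni R}t'\,b(L)\le2t'.$$
So those among them with $a(L)>t$ contribute at most $2t'/t=2(w/t)^{1/2}$.
\QED

We return to independent uniform $v_i$. Let $\epsilon_n$ be the probability that $v_1,\ldots,v_{n+1}$ are linearly dependent.

\begin{lemma}\label{lmStep}
Let $2\le p\le n$, $M\ge1$ and $r\ge3$. Let $q$ be the probability that $v_1,\ldots,v_p$ are linearly independent, $|Z_{p-1}|\le M$ and $|Z_p|>rM$. Then
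$$q^2\le\frac1p+Cr^{-1/4}+C\epsilon_n^{1/(n+3-p)}.$$
\end{lemma}

\proof Call an index $i\le p$ {\it pivotal} if $v_1,\ldots,v_p$ are linearly independent, $|Z_p|>rM$, and the $p-1$ vectors other than $v_i$ have at most $M$ spurious vectors. Let $J$ be the number of pivotal indices. By symmetry,
$$q^2=\left(\frac{\EE J}p\right)^2\le\frac{\EE J^2}{p^2}\le\frac1p+\PP(p-1\mbox{ and }p\mbox{ are both pivotal}).$$

Condition on $v_1,\ldots,v_{p-2}$ and project $X$ from their span $V$. If both indices are pivotal, then $v_{p-1}$ and $v_p$ go to distinct points of weight at most $2M/N$. The line through them has weight at least $(|Z_p|-|Z_{p-2}|)/N>(r-1)M/N$.

Let $\eta$ be the largest proportion of $X$ in a hyperplane containing $V$. Since $p\le n$, all lines of the projection have weight at most $\eta$. By (\ref{eqSTb}), the conditional probability that both indices are pivotal is at most $Cr^{-1/4}+C\eta$.

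With conditional probability $\eta^{n+3-p}$, all of $v_{p-1},\ldots,v_{n+1}$ fall into a chosen hyperplane attaining $\eta$. Hence $\EE\eta^{n+3-p}\le\epsilon_n$, and Jensen's inequality finishes the proof.
\QED

\subsection{The two cases combined.}

Call a spurious vector {\it short} if its length is at most $\delta n$. We consider the following strengthening of (B):

\medskip
(B$_0$) with probability tending to $1$, the set $Z_n$ contains no short vector.

\begin{theorem}\label{thmTight}
Fix $0<\delta\le1$, an integer $c\ge1$ and $r\ge3$. Suppose that {\rm (A)} holds.

{\rm (i)} If $M=M_n\ge1$ and $Z_n$ contains at most $M$ short vectors with probability tending to $1$, then
$$\limsup_{n\to\infty}\PP\bigl(|Z_n|>2r^cM\bigr)\le\frac{32}{\delta^2c}+Ccr^{-1/8}.$$
In particular, $|Z_n|/M$ is bounded in probability.

{\rm (ii)} If {\rm (B$_0$)} holds, then $\limsup\PP(Z_{n-c}\ne\emptyset)\le24/(\delta^2c)$. In particular, $\PP(Z_p\ne\emptyset)\to0$ whenever $n-p\to\infty$.
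\end{theorem}

\proof Conditioned on an event of probability $1-\epsilon_n\to1$, the $v_i$ form a uniform ordered basis. On that event the sets $Z_p$ increase with $p$, and the length of a spurious vector does not depend on $p$. For $p=n-c$, the right side of (\ref{eqSG}) is at most $8n^2/c$.

If $Z_{n-c}$ is nonempty and has no short vector, the quantity in brackets in (\ref{eqSG}) is at least $\delta n(\delta n-1)/3$. Markov's inequality gives (ii).

If $|Z_{n-c}|>2M$ and at most $M$ of its vectors are short, the same quantity is at least $\delta n(\delta n-1)/4$. Therefore
$$\limsup\PP(|Z_{n-c}|>2M)\le\frac{32}{\delta^2c}.$$
For $j=1,\ldots,c$, apply Lemma \ref{lmStep} with $p=n-c+j$ and with $2r^{j-1}M$ in place of $M$. Since $n+3-p\le c+2$ and $\epsilon_n\to0$, each step adds at most $Cr^{-1/8}+o(1)$ to the probability. This proves the bound in (i). It becomes arbitrarily small if first $c$ and then $r$ are chosen large.
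\QED

\noindent{\bf Proof of Theorem \ref{thmMain}.} Assume (A) and (B). The number of short vectors in $Z_n$ is at most $\delta n\Lambda_\delta$. So the hypothesis of Theorem \ref{thmTight}(i) holds for some sequence $M_n=o(n)$, and $|Z_n|/n\to0$ in probability. Hence
$$\Lambda_1\le\Lambda_\delta+\frac{|Z_n|}{\delta n}\to0$$
in probability, and Theorem \ref{thmOne} gives (\ref{eqMain}). Necessity was shown at the beginning of the section.
\QED

\section{Cartesian products.}

Let $X=\{1\}\times S$ with $S=A_1\times\cdots\times A_n$. We regard the $v_i$ as points of $S$. Put $n'=\lfloor n/2\rfloor$ and $S'=A_1\times\cdots\times A_{n'}$, and let $v_i'$ be the image of $v_i$ in $S'$.

On an affine flat of codimension $j$, some $j$ coordinates are determined by the others. This gives the bound of \cite{Odl}:
\begin{equation}\label{eqOdl}
\mbox{a flat of codimension $j$ contains at most a proportion $2^{-j}$ of the product.}
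\end{equation}
It applies to any product of finite sets with at least two elements each.

\begin{lemma}\label{lmLO}
Let $A\subset\R$ have $K\ge2$ elements. Let $\xi_1,\ldots,\xi_m$, $m\ge2$, be independent and uniform on $A$, and let $\alpha_1,\ldots,\alpha_m$ be nonzero. Then
$$\PP\Bigl(\sum\alpha_i\xi_i=0\Bigr)\le\frac C{\sqrt m},\qquad\PP\Bigl(\sum\alpha_i\xi_i\in A\Bigr)\le\min\left(\frac79,\frac C{\sqrt m}\right).$$
\end{lemma}

\proof Reverse the order of $A$ in the coordinates with $\alpha_i<0$. The solutions of $\sum\alpha_ix_i=0$ then form an antichain in a product of $m$ chains. By \cite{BTK}, such an antichain is no larger than the largest level. So the first probability is at most $\rho_m$, the largest atom of a sum of $m$ independent uniform elements of $\{1,\ldots,K\}$.

The second probability equals $K\,\PP(\sum\alpha_i\xi_i-\xi_0=0)\le K\rho_{m+1}$, where $\xi_0$ is a further independent copy. The sequence $\rho_m$ is non-increasing, and $K\rho_3=\lceil3K^2/4\rceil/K^2\le7/9$. Finally, $\rho_m\le C/(K\sqrt m)$ by \cite{MaRo}.
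\QED

\begin{lemma}\label{lmShort}
For $2\le m\le n/8$, the probability that $v_1,\ldots,v_m$ are affinely independent and have a spurious vector of length $m$ is at most $C^me^{-\gamma n}$.
\end{lemma}

\proof Put $\eta=2^{m-n'}$. If $v_1',\ldots,v_l'$ are affinely independent, let $D_l$ be the number of points of $S'$ that lie in their affine hull but not in that of $v_1',\ldots,v_{l-1}'$. Otherwise let $D_l=0$. We claim that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eqD}
\PP(D_l>M)\le C_1^l\bigl(M^{-1/4}+\eta\bigr)\qquad(1\le l\le m,\ M>0).
\end{equation}

This is clear for $l=1$, since $D_1=1$. Let $l<m$. Condition on affinely independent $v_1',\ldots,v_{l-1}'$, and project $\{1\}\times S'$ from their span. All lines have weight at most $\eta$, by (\ref{eqOdl}). If $D_l>0$, the image of $v_l'$ has weight $D_l/|S'|$. If $D_{l+1}>M$, then $v_l'$ and $v_{l+1}'$ go to distinct points on a line of weight greater than $M/|S'|$. By (\ref{eqSTa}) and the inductive hypothesis,
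\begin{align*}
\PP(D_{l+1}>M)&\le C\,\EE\min(1,D_l/M)^{1/2}+C\eta\\
&=C\int_0^1\PP(D_l>Mu^2)\,du+C\eta\le3C\,C_1^l\bigl(M^{-1/4}+\eta\bigr).
\end{align*}
So (\ref{eqD}) holds with $C_1=\max(1,3C)$.

Take $M=(9/7)^{n/4}$. By (\ref{eqOdl}) and (\ref{eqD}), outside an event of probability at most $m\eta+mC_1^m(M^{-1/4}+\eta)$, the points $v_1',\ldots,v_m'$ are affinely independent and their hull contains at most $mM$ points of $S'$. Condition on such $v_1',\ldots,v_m'$.

Each point of $S'$ in the hull determines a coefficient vector $\alpha$. A spurious vector of length $m$ equals $\sum\alpha_iv_i$ for one of these $\alpha$ having no zero entry. By Lemma \ref{lmLO}, the last $n-n'$ coordinates of this sum all lie in their sets $A_j$ with probability at most $(7/9)^{n/2}$. The conditional probability is therefore at most $m(7/9)^{n/4}$, and the lemma follows.
\QED

\noindent{\bf Proof of Theorem \ref{thmProd}.} It suffices to treat an arbitrary sequence of products. We have $N\ge2^n$. For a small absolute constant $\delta>0$,
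$$\sum_{2\le m\le\delta n}\binom nmC^me^{-\gamma n}\to0,$$
so Lemma \ref{lmShort} gives (B$_0$).

We check (A) by Koml\'os's argument. Expose the $n+1$ points one coordinate at a time. Let $R_j\subset\R^{n+1}$ be the space of affine relations among their first $j$ coordinates, so that $\dim R_0=n$. If the points are affinely dependent, then for some $1\le j\le n$ the space $R_{j-1}$ has dimension $n-j+1$ and is orthogonal to the $j$th coordinate column. By (\ref{eqOdl}), this has probability at most $2^{-(n-j+1)}$.

Let $s=\lfloor n/100\rfloor$. Outside an event of probability at most $\binom{n+1}{s}s2^{s-n'}=o(1)$, every $s$ of the points $v_i'$ are affinely independent. Then, for $j>n'$, every nonzero vector of $R_{j-1}$ has more than $s$ nonzero entries, and Lemma \ref{lmLO} bounds the conditional probability of orthogonality by $C/\sqrt n$. Hence
$$\epsilon_n\le\sum_{i\ge1}\min\bigl(2^{-i},C/\sqrt n\bigr)+o(1)\to0.$$

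Now (i) follows from Theorem \ref{thmMain}, and (iii) follows from Theorem \ref{thmTight}(i) with $M=1$.

For (ii), it is enough by (A) to take $p=n-1$. Delete the last coordinate, and apply (A), (B$_0$) and (iii) in dimension $n-1$. With probability at least $1-\epsilon-o(1)$, the $n-1$ shortened points are affinely independent and have at most $R$ spurious vectors, all of length greater than $\delta(n-1)$. Deleting the coordinate is then injective on the affine hull. So every spurious vector in $S$ lies over one of these, with the same coefficients. By Lemma \ref{lmLO}, the probability that the last coordinate of some such combination lies in $A_n$ is at most $CR/\sqrt{\delta(n-1)}=o(1)$. Since $\epsilon$ is arbitrary, (ii) follows.
\QED

\section{Patterns of fixed weight.}

Let $X$ be the set of vectors in $\{0,1\}^d$ with exactly $k$ ones, and let $n=d-1$. The threshold $\theta$ can be moved to avoid ties and then absorbed into the $a_i$. Hence $H(d,k)=T(X)$. For $3\le k\le d/2$ we have $N/n^2\to\infty$.

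Suppose first that $k\le(1-\epsilon)\ln d$. The expected number of coordinates in which $v_1,\ldots,v_n$ all vanish is $d(1-k/d)^n\to\infty$, and the corresponding events are pairwise negatively correlated. By Chebyshev's inequality, there are at least two such coordinates with probability $1-o(1)$. So $\PP(I)\to0$, and Lemma \ref{lmFlag} gives the limit $0$ in Theorem \ref{thmSlice}.

Now let $(1+\epsilon)\ln d\le k\le d/2$. A.~Ferber, M.~Kwan and L.~Sauermann \cite{FKS} proved that in this range a $d\times d$ matrix with independent uniform rows from $X$ is nonsingular with probability tending to $1$. This is (A).

Let $E_m$ be the event that $v_1,\ldots,v_m$ are linearly independent and have a spurious vector of length $m$. We show that, for a small absolute constant $0<\delta\le1/8$,
\begin{equation}\label{eqE}
\sum_{2\le m\le\delta d}\binom dm\PP(E_m)\to0.
\end{equation}
Put $\kappa=2^{-10}$ and $x=mk/d$.

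\subsection{Case 1: $x\le\kappa$.}

Regard the $v_i$ as $k$-sets. An element that lies in exactly one of $v_1,\ldots,v_m$ belongs to every spurious vector of length $m$. On $E_m$ there are thus at most $k$ such elements, and the union of the $m$ sets has at most $(m+1)k/2$ elements.

Expose the $mk$ elements of the sets one at a time. At least $(m-1)k/2\ge mk/4$ of them must repeat an earlier element. Each does so with conditional probability at most $mk/(d-k)\le2x$. Therefore
$$\PP(E_m)\le2^{mk}(2x)^{mk/4}=(32x)^{mk/4}\le x^{mk/8}.$$
Since $\binom dm\le(ek/x)^m$, the $m$th term of (\ref{eqE}) is at most $(ek\,\kappa^{k/8-1})^m$ for $k\ge8$. These terms have sum $o(1)$, because $k\to\infty$.

\subsection{Case 2: $x>\kappa$.}

Let $\xi_1,\ldots,\xi_m$ be independent Bernoulli variables with mean $\pi=k/d\le1/2$. Let $\lambda$ be the supremum of $\PP(\sum\alpha_i\xi_i\in\{0,1\})$ over all $\alpha$ with no zero entry. We claim that
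\begin{equation}\label{eqLam}
\lambda\le\min\bigl(1-\gamma,\ C/\sqrt x\bigr).
\end{equation}

If $m=2$, the sum takes at least three values. So $\lambda\le1-\pi^2\le1-\kappa^2/4$, and (\ref{eqLam}) holds because $x\le1$.

If $m\ge3$, choose $m'=\lceil m/2\rceil\ge2$ coefficients of the same sign and condition on the other variables. The event is then a union of two antichains in $\{0,1\}^{m'}$. By the LYM inequality, its probability is at most the sum of the two largest atoms of the binomial law with parameters $m'$ and $\pi$. That law has variance at least $x/4$, which gives the bound $C/\sqrt x$. This also gives the bound $1-\gamma$ when $x$ exceeds a large constant. For smaller $x$, we have $\kappa/2\le m'\pi\le C$, and the atoms at $0$, $1$ and $2$ are all bounded below by an absolute constant. This proves (\ref{eqLam}).

The matrix with rows $v_1,\ldots,v_m$ is an $m\times d$ matrix of independent Bernoulli entries conditioned on all row sums being $k$. The condition has probability at least $(8k)^{-m/2}$. We use Odlyzko's union bound in the unconditioned model. Choose $m$ linearly independent columns and the values of the spurious vector there. These data determine $\alpha$, and the other $d-m$ columns are independent of them. Hence
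$$\PP(E_m)\le(8k)^{m/2}\binom dm2^m\lambda^{d-m}.$$

If $m\le d/\sqrt k$, then $(8k)^{m/2}=e^{o(d)}$. If $d/\sqrt k<m\le d/8$, then $\lambda\le Ck^{-1/4}$, and
$$(8k)^{m/2}\lambda^{d-m}\le(8k)^{d/16}\bigl(Ck^{-1/4}\bigr)^{7d/8}\le(1-\gamma)^{d/2}$$
for large $d$. In both situations,
$$\binom dm\PP(E_m)\le\binom dm^22^m(1-\gamma)^{d/2}e^{o(d)}.$$
For $\delta$ small enough, the sum of these terms over $m\le\delta d$ tends to $0$.

Thus (\ref{eqE}) holds, and with it (B$_0$). Theorem \ref{thmSlice} now follows from Theorem \ref{thmMain} and Theorem \ref{thmTight}(ii).
\QED

\end{document}
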